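\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eiso}{\mathbb{E}^{\mathrm{iso}}_x}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Jac}{Jac}

\title{A Cauchy--Crofton formula with a spectral gap:\\
square-root acceleration by reweighting the search-subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\let\thefootnote\relax\footnotetext{Keywords: integral geometry, Cauchy--Crofton formula, Gibbs sampling on manifolds, spectral gap, Bochner formula, Chern--Gauss--Bonnet theorem}}

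\begin{abstract}
The generalized Cauchy--Crofton formula of Mangoubi and Edelman gives unbiased weights for the intersection of a manifold with a random $d$-dimensional search-subspace. We strengthen it by an explicit variance bound that holds for all square-integrable test functions at once. The bound applies to closed connected submanifolds of any codimension in spherical, Euclidean or hyperbolic space, and to every pre-weight that their theorem admits. It gives a spectral gap for the associated Gibbs sampler, even if the sampler explores only one component of each intersection, for a bounded time.

The bound also points to better weights. On every convex hypersurface in $\R^n$ with comparable principal curvatures, the relaxation time is at least of order $n-d$ for Chern--Gauss--Bonnet weights and is of order $n/d$ for constant weights. A suitable power of the sine of the intersection angle reduces it to $O(\sqrt{n/d})$. Up to logarithms, no weight that depends only on the point and the angle does better in the worst case.

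The same identities give signed unbiased weights whose total on each intersection is a fixed multiple of its Euler characteristic.
\end{abstract}

\section{Introduction}

Conditioning a probability distribution on a system of equations produces a distribution on a manifold $\M$. Such distributions occur in conditional inference, in molecular models with rigid constraints, and in the study of random matrices with prescribed eigenvalues. One way to sample them is to pass a random $d$-dimensional search-subspace $S$ through the current point and choose the next point on $S\cap\M$. Each step is then a problem in $d$ variables, however large the ambient dimension $n$ may be.

Mangoubi and Edelman \cite{ME} showed that there is much freedom in how the intersection is weighted. By their generalized Cauchy--Crofton formula \cite[Theorem 2]{ME}, any Lipschitz \emph{pre-weight} that lies between two positive constants becomes unbiased after division by an average over orientations. They proposed the Chern--Gauss--Bonnet curvature of $S\cap\M$ as a pre-weight, because it gives all slices of a round sphere the same total weight. Their formula concerns the mean only. It does not tell us how well one intersection represents $\M$, or how fast the resulting Markov chain converges.

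To see what to expect, let $\M$ be the unit sphere in $\R^n$. A search-subspace that meets $\M$ at an angle $\theta$ cuts out a sphere of radius $\sin\theta$. For an isotropic subspace $\sin^2\theta$ is about $d/n$, so the chain needs about $n/d$ steps to cross $\M$. Curvature weights favor the small slices and make the steps shorter still. This suggests doing the opposite, and favoring steep intersections with the pre-weight $\sin^a\theta$ for a large $a$. On a less symmetric manifold there is a price. The angle now varies along the intersection, and a large $a$ confines the next point to the part where the angle is steepest. We will see that the two effects balance when $a$ is about $\sqrt{nd}$.

Our main result, Theorem \ref{th:main} in Section \ref{sec:main}, bounds the variance of the weighted average of an arbitrary function over one random intersection. The bound is explicit in $n$, $d$, $a$, the curvature and the first Laplace eigenvalue. For a convex hypersurface with principal curvatures between two fixed positive constants, it combines with the lower bounds of Part \ref{part:lower} as follows.
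\begin{center}
\begin{tabular}{ll}
pre-weight & relaxation time\\\hline
Chern--Gauss--Bonnet curvature \cite{ME} & at least of order $n-d$\\
constant (classical Cauchy--Crofton) & of order $n/d$\\
$\sin^a\theta$ with $a\approx\sqrt{nd}$ & at most of order $\sqrt{n/d}$\\
any function of the point and of $\theta$ & at least of order $\sqrt{n/d}\,/\log^{3/2}n$ in the worst case
\end{tabular}
\end{center}

The curse of search-subspace dimensionality described in \cite{ME} comes from having to choose among many components of $S\cap\M$ with very different volumes. When $\M$ is connected, this choice turns out to be unnecessary. Theorem \ref{th:main} uses only the component through the current point, and by Corollary \ref{cor:time} the sampler need not reach equilibrium even on that component. In Section \ref{sec:euler} we return to the problem of equalizing the total weights, and solve it for all smooth convex hypersurfaces with signed weights.

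The earlier quantitative results that we know of treat finite intersections or full-dimensional targets. For finite intersections, Breiding and Marigliano \cite{BM} bound the variance of a Crofton estimator on an algebraic manifold in terms of its degree. Dieker and Vempala \cite{DV} intersect a convex hypersurface of diameter $D$ and curvature at most $\Lambda$ with lines, and prove that order $\Lambda^2D^2n^2$ steps are sufficient and sometimes necessary. Our bound in their setting is $O(\Lambda^2D^2n^{3/2}/\sqrt d)$ for $d\ge2$. For full-dimensional targets, see \cite{ALZ,KV} on hit-and-run. The geodesic walk has a dimension-free rate under positive pinched curvature \cite{MS}, but its steps follow geodesics of $\M$ and do not stay in a search-subspace.

We use two ideas from other work. The last step in the proof of Theorem \ref{th:main} is a dual-certificate argument, as used by Kook and Vempala \cite{KV} for hit-and-run. The new ingredient is the certificate, the weighted Laplacian of the random intersection, together with the computation of its first two moments. Our worst-case hypersurface adapts the oscillating potential with which Chewi, Lu, Ahn, Cheng, Le Gouic and Rigollet \cite{Chewi} proved a square-root lower bound for the Metropolis-adjusted Langevin algorithm.

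\part{Variance bounds and reweightings}

\section{Geometric and probabilistic preliminaries}

Throughout, $\mathbb K^n$ is $\mathbb S^n$, $\R^n$ or $\mathbb H^n$, and $\M\subset\mathbb K^n$ is a smooth, compact, connected submanifold without boundary, of codimension $k\ge1$. The target is a probability measure $\mathrm d\nu=e^{-V}\dd\Vol$ on $\M$, with $V$ smooth. Except in Section \ref{sec:curved}, a search-subspace is a complete totally geodesic submanifold of dimension $d$, where $k<d<n$. We put
\[
N=n-k,\qquad \ell=d-k,\qquad m=n-d=N-\ell,\qquad c=\ell/N .
\]
Thus $N$ is the dimension of $\M$ and $\ell$ is the dimension of a typical intersection. For matrices, $|\cdot|$ is the Hilbert--Schmidt norm and the superscript $0$ denotes the traceless part.

\subsection{Kinematic measure and unbiased weights}

Let $\mu$ be the kinematic measure, that is, the isometry-invariant measure on search-subspaces. Let $\Eiso$ denote the average over an isotropic search-subspace through $x$. For $x\in S\cap\M$, let $J(x,S)$ be the product of the $k$ singular values of the orthogonal projection from $T_xS$ to the normal space of $\M$. Then $J>0$ exactly where the intersection is transversal, and $J=\sin\theta$ for a hypersurface. The next lemma is classical (see \cite{Howard}).

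\begin{lem}[Local kinematic formula]\label{lem:kin}
Almost every $S$ is transversal to $\M$. With a suitable normalization of $\mu$, every Borel function $F\ge0$ satisfies
\[
\int\!\!\int_{S\cap\M}F(x,S)\dd\Vol_\ell(x)\dd\mu(S)=\int_\M\Eiso[FJ]\dd\Vol(x).
\]
\end{lem}

\begin{proof}
The first claim follows from Sard's theorem. The pairs $(x,S)$ with $x\in S\subset\mathbb K^n$ form a homogeneous space. Its invariant measure can therefore be obtained either by choosing $S$ from $\mu$ and then $x$ from the volume of $S$, or by choosing $x$ from the volume of $\mathbb K^n$ and then $S$ isotropically. Locally $\M=\{g=0\}$ for a submersion $g$ into $\R^k$. It suffices to treat continuous $F$ with compact support near a transversal pair. Integrate $F\Jac(g|_S)$ over $\{|g|<\varepsilon\}$ in both ways, apply the coarea formula, divide by the volume of the $\varepsilon$-ball in $\R^k$, and let $\varepsilon\to0$. The result follows because $J=\Jac(g|_S)/\Jac g$.
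\end{proof}

A \emph{pre-weight} is a Borel function $\hat w(x,S)\ge0$ with $0<\Eiso[\hat wJ]<\infty$ for all $x\in\M$. The corresponding weight is
\begin{equation}\label{eq:weight}
w(x,S)=e^{-V(x)}\,\frac{\hat w(x,S)}{\Eiso[\hat wJ]} .
\end{equation}
By Lemma \ref{lem:kin}, $w\dd\Vol_\ell\dd\mu$ is the law of a random pair $(X,S)$ in which $X\sim\nu$. This is the unbiasedness asserted in \cite[Theorem 2]{ME}. Given $X=x$, the law of $S$ has density proportional to $\hat wJ$ with respect to the isotropic law. We write $\E$ for expectation with respect to $(X,S)$.

\subsection{Curvature and the Bochner formula}

Let $e_1,\dots,e_k$ be an orthonormal basis of the normal space at $x$. The shape operators are defined by $\langle A_\alpha v,v'\rangle=\langle \mathrm{II}(v,v'),e_\alpha\rangle$, where $\mathrm{II}$ is the second fundamental form. Write $A_\alpha=h_\alpha I+A^0_\alpha$ and set
\[
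h^2=\max_\M\sum_\alpha h_\alpha^2,\qquad
\kappa^2=\max_\M\Big\|\sum_\alpha (A^0_\alpha)^2\Big\|_{\mathrm{op}},\qquad
G=\max_\M|\nabla V| .
\]
For a hypersurface, $h$ bounds the average of the principal curvatures and $\kappa$ bounds their deviation from that average.

Let $L=\Delta-\langle\nabla V,\nabla\,\cdot\,\rangle$, and let $\lambda>0$ be the first nonzero eigenvalue of $-L$. Choose $K\ge0$ with $\mathrm{Ric}+\nabla^2V\ge-K$. Writing $\|\cdot\|$ for the norm of $L^2(\nu)$, the integrated Bochner formula \cite{BGL} reads
\[
\|Lu\|^2=\|\nabla^2u\|^2+\int(\mathrm{Ric}+\nabla^2V)(\nabla u,\nabla u)\dd\nu .
\]
Together with the spectral theorem it gives, for smooth $u$,
\begin{equation}\label{eq:bochner}
\|\nabla u\|^2\le\frac1\lambda\|Lu\|^2,\qquad
\|\nabla^2u\|^2\le\frac{\lambda+K}{\lambda}\|Lu\|^2 .
\end{equation}

\subsection{Moments of a random projection}

\begin{lem}\label{lem:proj}
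Let $P$ be the orthogonal projection onto a uniform $\ell$-dimensional subspace of $\R^N$, and let $\gamma=\frac{\ell m}{N(N-1)(N+2)}\le\frac{\ell m}{N^3}$. Then $\E P=cI$. If $H$ is symmetric, $A$ is symmetric and traceless, and $y\in\R^N$, then
\[
\E(\tr PH)^2=c^2(\tr H)^2+2\gamma|H^0|^2,\qquad
\E|(AP-PA)y|^2=\gamma\big(|A|^2|y|^2+N|Ay|^2\big).
\]
\end{lem}

\begin{proof}
The matrix $P$ is symmetric, has trace $\ell$, and has an orthogonally invariant law. Hence $\E P=cI$, and $\mathrm{Cov}(P_{ij},P_{rs})$ is a multiple of $\delta_{ir}\delta_{js}+\delta_{is}\delta_{jr}-\frac2N\delta_{ij}\delta_{rs}$. Since $|P-cI|^2=\ell m/N$, the multiple is $\gamma$. This gives the first identity. For the second, take $A$ diagonal with entries $a_i$. The left side is then $\gamma\sum_{i,j}(a_i-a_j)^2y_j^2$, and $\sum_i a_i=0$.
\end{proof}

\section{A variance bound via the Laplacian of the intersection}\label{sec:main}

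Let $\Sigma$ be the connected component of $S\cap\M$ that contains $X$. Over the open set of transversal $S$ the intersections form a locally trivial family of compact manifolds, so everything defined below from $\Sigma$ is measurable. The weighted average of a function $\phi$ over this component is
\[
\phi_\Sigma=\frac{\int_\Sigma\phi\,w\dd\Vol_\ell}{\int_\Sigma w\dd\Vol_\ell}=\E[\phi(X)\mid S,\Sigma].
\]

\begin{defn}[Relaxation time]
The relaxation time $\tau(\hat w)\in[1,\infty]$ is the least $\tau$ such that $\Var(\phi_\Sigma)\le(1-1/\tau)\Var_\nu(\phi)$ for all $\phi\in L^2(\nu)$.
\end{defn}

The name refers to the Gibbs sampler that draws $S$ given $X$, and then draws $X'$ from the density proportional to $w$ on $\Sigma$. Its transition operator $\phi\mapsto\E[\phi_\Sigma\mid X]$ is self-adjoint and nonnegative, with Dirichlet form
\begin{equation}\label{eq:dirichlet}
\mathcal E(\phi)=\tfrac12\E(\phi(X)-\phi(X'))^2=\E(\phi(X)-\phi_\Sigma)^2=\Var_\nu(\phi)-\Var(\phi_\Sigma).
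\end{equation}
Its spectral gap is thus $1/\tau(\hat w)$.

\begin{thm}[Cauchy--Crofton formula with a spectral gap]\label{th:main}
For $a\ge0$ put
\[
\Theta_a=1+\frac{2m}{\ell N\lambda}\Big(\sqrt{\lambda+K}+G\Big)^2
+\frac{m}{(\ell+a)\lambda}\Big(\sqrt N\,h+(1+a)\sqrt{2/\ell}\;\kappa\Big)^2 .
\]
Let $\hat w$ be any Borel function with $J^a\le\hat w\le\beta J^a$ for a constant $\beta\ge1$. Then for every $\phi\in L^2(\nu)$,
\[
\E\,\phi_\Sigma=\int_\M\phi\dd\nu
\qquad\text{and}\qquad
\Var(\phi_\Sigma)\le\Big(1-\frac1{\beta\Theta_a}\Big)\Var_\nu(\phi).
\]
In other words, $\tau(\hat w)\le\beta\Theta_a$. For $a_*=\sqrt{N\ell}-1$ this gives
\begin{equation}\label{eq:astar}
\tau(J^{a_*})\le1+\frac{2m}{\ell N\lambda}\Big(\sqrt{\lambda+K}+G\Big)^2
+\sqrt{\frac N\ell}\;\frac{m\,(h+\sqrt2\,\kappa)^2}{\lambda}.
\end{equation}
\end{thm}

Exact sampling on $\Sigma$ may be hard, since a nearly tangent search-subspace can produce a component with a narrow neck. Fix $\hat w=J^a$ and let
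\[
L_\Sigma u=w^{-1}\operatorname{div}_\Sigma(w\nabla_\Sigma u)
\]
be the generator of the Langevin diffusion on $\Sigma$. The proof of Theorem \ref{th:main} also covers the sampler that runs this diffusion for a fixed time.

\begin{cor}\label{cor:time}
Let $\hat w=J^a$, and obtain $X'$ by running the diffusion generated by $L_\Sigma$ from $X$ for a time $t>0$. The inverse spectral gap $\tau_t$ of the resulting chain satisfies
\[
\frac{N}{\ell\lambda t}\le\tau_t\le\frac{N}{\ell\lambda t}+\Theta_a .
\]
\end{cor}

\begin{rem}
Multiplying $\hat w$ by a constant does not change $w$. The case $a=0$ of Theorem \ref{th:main} therefore covers every pre-weight in \cite[Theorem 2]{ME}, with no Lipschitz condition. By Jensen's inequality the variance bound also holds for the weighted average over all of $S\cap\M$. We do assume that $\M$ is closed and connected, which \cite{ME} does not. For a disconnected manifold the theorem applies to each component and says nothing about moves between components.
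\end{rem}

\begin{rem}
A standard bound for hybrid samplers multiplies the gap of the exact sampler by the worst gap of the inner chain (see \cite{Qin}). No inner gap appears in Corollary \ref{cor:time}. With $t=N/(\ell\lambda\Theta_a)$ we get $\tau_t\le2\Theta_a$, and the diffusion time spent per relaxation is $t\tau_t\le2N/(\ell\lambda)$. This bound decreases as the search-subspace grows.
\end{rem}

\begin{proof}[Proof of Theorem \ref{th:main}]
The formula for the mean follows from Lemma \ref{lem:kin}. Inequality \eqref{eq:astar} follows from the general bound because $\ell+a_*\ge\sqrt{N\ell}$. For the variance we first take $\hat w=J^a$. The denominator in \eqref{eq:weight} is then independent of $x$, so $w$ is a constant multiple of $e^{-V}J^a$. In Parts I--III we show that every smooth $u$ on $\M$ satisfies
\begin{align}
\E\big[L_\Sigma u(X)\mid X\big]&=c\,Lu(X),\label{eq:mean}\\
\E\big[(L_\Sigma u(X))^2\big]&\le c^2\,\Theta_a\|Lu\|^2.\label{eq:second}
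\end{align}
Part IV deduces the theorem.

\medskip\noindent\textbf{Part I: The law of the search-subspace through a point.}
Fix $x$ and a transversal $S$ through $x$. Let $T=T_xS\cap T_x\M$, let $P$ be the orthogonal projection of $T_x\M$ onto $T$, and let $Q=I-P$. There are unique vectors $b_1,\dots,b_k$ in the range of $Q$ with
\[
T_xS=T\oplus\operatorname{span}(e_1+b_1,\dots,e_k+b_k).
\]
If $B$ is the matrix with columns $b_\alpha$, then $J=\det(I+B^{\mathsf T}B)^{-1/2}$.

We claim that, given $X=x$, the subspace $T$ is uniform and we may write
\begin{equation}\label{eq:wishart}
B=Q\,\Xi\,W^{-1/2}.
\end{equation}
Here $\Xi$ is an $N\times k$ standard Gaussian matrix, $W$ is a standard $k\times k$ Wishart matrix with $q=d+1+a$ degrees of freedom, and $T,\Xi,W$ are independent.

To see this, realize an isotropic subspace as the column space of an $n\times d$ Gaussian matrix. Multiply it on the right by an orthogonal matrix that depends only on its $k$ normal rows, so that these rows become $(W^{1/2},0)$. The $N$ tangential rows $(\Xi,\Xi')$ remain Gaussian and independent of $W$, and $T$ is the column space of $\Xi'$. This proves \eqref{eq:wishart} for the isotropic law, with $q=d$. For any real $q\ge d$, the density of the matrix \eqref{eq:wishart} given $T$ is proportional to
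\[
\int_{W>0}(\det W)^{(m+q-k-1)/2}\,e^{-\tr(W(I+B^{\mathsf T}B))/2}\dd W=\mathrm{const}\cdot J^{m+q}.
\]
Multiplying the isotropic law by $\hat wJ=J^{1+a}$ therefore leaves $T$ uniform and raises $q$ by $1+a$. This proves the claim.

Each diagonal entry of $W^{-1}$ is the reciprocal of a $\chi^2$ variable with $q-k+1=\ell+a+2$ degrees of freedom \cite[Section 3.2]{Muirhead}. By orthogonal invariance, $\E W^{-1}=I/(\ell+a)$. Hence
\begin{equation}\label{eq:bmoments}
\E[b_\alpha\mid X,T]=0,\qquad
\E[b_\alpha b_{\alpha'}^{\mathsf T}\mid X,T]=\frac{\delta_{\alpha\alpha'}}{\ell+a}\,Q .
\end{equation}

\medskip\noindent\textbf{Part II: The Laplacian of the intersection.}
Consider a geodesic of $\Sigma$ through $x$ with velocity $v\in T$. Its acceleration in $\mathbb K^n$ is orthogonal to $T$, and it is tangent to $S$ because $S$ is totally geodesic. Its component normal to $\M$ is $\mathrm{II}(v,v)$. The acceleration must therefore be
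\begin{equation}\label{eq:accel}
\sum_\alpha\langle A_\alpha v,v\rangle\,(e_\alpha+b_\alpha).
\end{equation}
Put $y=\nabla u(x)$. Differentiating $u$ twice along such geodesics and summing over an orthonormal basis of $T$ gives
\begin{equation}\label{eq:lap}
\Delta_\Sigma u=\tr(P\nabla^2u)+\sum_\alpha\tr(PA_\alpha)\langle b_\alpha,y\rangle .
\end{equation}

Next we differentiate $J$ along $\Sigma$. Extend the $e_\alpha$ to an orthonormal normal frame whose normal derivatives vanish at $x$. The ambient derivative of $e_\alpha$ in the direction $v$ is then $-A_\alpha v$. Let $P_S$ be the orthogonal projection onto the tangent space of $S$; it is parallel along $S$. We have $J^2=\det U$, where $U_{\alpha\alpha'}=\langle e_\alpha,P_Se_{\alpha'}\rangle$. Since $P_Se_{\alpha'}$ is orthogonal to $T$, it equals $\sum_\alpha U_{\alpha\alpha'}(e_\alpha+b_\alpha)$. Thus, for $v\in T$,
\[
\partial_vU=-RU-UR^{\mathsf T},\qquad\text{where }R_{\alpha\alpha'}=\langle A_\alpha v,b_{\alpha'}\rangle .
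\]
It follows that
\begin{equation}\label{eq:logJ}
\partial_v\log J=\tfrac12\tr(U^{-1}\partial_vU)=-\sum_\alpha\langle A_\alpha v,b_\alpha\rangle .
\end{equation}
Now $L_\Sigma u=\Delta_\Sigma u+\partial_v(a\log J-V)$ with $v=Py$. By \eqref{eq:lap} and \eqref{eq:logJ},
\begin{equation}\label{eq:LSigma}
L_\Sigma u=\tr(PH)+\sum_\alpha\langle b_\alpha,z_\alpha\rangle,
\end{equation}
where
\[
H=\nabla^2u-\tfrac12\big(\nabla V\,y^{\mathsf T}+y\,\nabla V^{\mathsf T}\big),\qquad
z_\alpha=\tr(PA_\alpha)\,Qy-a\,QA_\alpha Py .
\]
Note that $\tr H=Lu$, and that $z_\alpha$ depends on $S$ only through $T$.

\medskip\noindent\textbf{Part III: The first two moments.}
We condition on $X=x$ until the last sentence of this part. Equation \eqref{eq:mean} follows from \eqref{eq:LSigma}, \eqref{eq:bmoments} and $\E P=cI$. By \eqref{eq:bmoments} the cross term in the square of \eqref{eq:LSigma} has mean zero, so Lemma \ref{lem:proj} gives
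\begin{equation}\label{eq:exact}
\E(L_\Sigma u)^2=c^2(Lu)^2+2\gamma|H^0|^2+\frac1{\ell+a}\,\E\sum_\alpha|z_\alpha|^2 .
\end{equation}
Since $QP=0$,
\[
z_\alpha=\ell h_\alpha\,Qy+\tr(PA^0_\alpha)\,Qy-a\,Q(A^0_\alpha P-PA^0_\alpha)y .
\]
We bound the three terms in the norm $(\E\sum_\alpha|\cdot|^2)^{1/2}$. We use $\sum_\alpha|A_\alpha^0|^2\le N\kappa^2$ and $\sum_\alpha|A^0_\alpha y|^2\le\kappa^2|y|^2$.
\begin{itemize}
\item Since $\E|Qy|^2=\frac mN|y|^2$, the first term has norm at most $c\sqrt{Nm}\,h|y|$.
\item By the first identity of Lemma \ref{lem:proj}, the second has norm at most $\sqrt{2\gamma N}\,\kappa|y|$.
\item By the second identity of Lemma \ref{lem:proj}, the third has norm at most $a\sqrt{2\gamma N}\,\kappa|y|$.
\end{itemize}
As $2\gamma N\le2c^2m/\ell$, the triangle inequality and \eqref{eq:exact} give
\[
c^{-2}\,\E(L_\Sigma u)^2\le(Lu)^2+\frac{2m}{\ell N}|H|^2
+\frac m{\ell+a}\Big(\sqrt N\,h+(1+a)\sqrt{2/\ell}\;\kappa\Big)^2|y|^2 .
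\]
Integrating against $\nu$, and using $\|H\|\le\|\nabla^2u\|+G\|\nabla u\|$ together with \eqref{eq:bochner}, proves \eqref{eq:second}.

\medskip\noindent\textbf{Part IV: From the Laplacian to all test functions.}
By density we may take $\phi$ smooth, with mean zero. Since $\M$ is closed and connected, there is a smooth $u$ with $Lu=\phi$. Almost surely $\Sigma$ is a closed manifold on which $w$ is smooth and positive, so $\int_\Sigma(L_\Sigma u)\,w\dd\Vol_\ell=0$. By \eqref{eq:mean}, the Cauchy--Schwarz inequality and \eqref{eq:second},
\[
c\|\phi\|^2=\E[\phi(X)L_\Sigma u(X)]=\E[(\phi(X)-\phi_\Sigma)L_\Sigma u(X)]
\le\sqrt{\mathcal E(\phi)}\;c\sqrt{\Theta_a}\,\|\phi\| .
\]
Thus $\|\phi\|^2\le\Theta_a\mathcal E(\phi)$. By \eqref{eq:dirichlet}, this is the assertion for $\hat w=J^a$.

Now let $J^a\le\hat w\le\beta J^a$, and mark the objects that belong to $\hat w$ with a tilde. By \eqref{eq:weight}, $\tilde w\ge w/\beta$. Since $\phi_\Sigma$ minimizes the mean square error among functions of $(S,\Sigma)$,
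\[
\tilde{\mathcal E}(\phi)=\tilde\E(\phi(X)-\tilde\phi_\Sigma)^2
\ge\beta^{-1}\E(\phi(X)-\tilde\phi_\Sigma)^2\ge\beta^{-1}\mathcal E(\phi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:time}]
Let $\langle\cdot,\cdot\rangle_\Sigma$ be the inner product of the probability density proportional to $w$ on $\Sigma$. The chain is reversible, with Dirichlet form $\mathcal E_t(\phi)=\E\langle\phi,(I-e^{tL_\Sigma})\phi\rangle_\Sigma$. Take $\phi$ and $u$ as in Part IV. For $s>0$ we have $s^2/(1-e^{-ts})\le s^2+s/t$. Expanding in eigenfunctions of $-L_\Sigma$ and applying Cauchy--Schwarz therefore gives
\[
\langle\phi,L_\Sigma u\rangle_\Sigma^2\le\langle\phi,(I-e^{tL_\Sigma})\phi\rangle_\Sigma\,
\Big(\|L_\Sigma u\|_\Sigma^2+t^{-1}\|\nabla_\Sigma u\|^2_\Sigma\Big).
\]
Moreover $\E\|\nabla_\Sigma u\|_\Sigma^2=\E|P\nabla u|^2=c\|\nabla u\|^2\le c\|\phi\|^2/\lambda$. Take square roots, average, and apply Cauchy--Schwarz again. By \eqref{eq:mean} and \eqref{eq:second},
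\[
c^2\|\phi\|^4\le\mathcal E_t(\phi)\Big(c^2\Theta_a+\frac c{\lambda t}\Big)\|\phi\|^2,
\]
which is the upper bound. For the lower bound, $1-e^{-ts}\le ts$ gives $\mathcal E_t(\phi)\le tc\|\nabla\phi\|^2$. Apply this to an eigenfunction of $-L$ with eigenvalue $\lambda$.
\end{proof}

\subsection{The angle-reweighted algorithm}

Part I of the proof shows how to draw the search-subspace. In contrast to the algorithms of \cite{ME}, it is drawn from its conditional law given the current point, which is not isotropic.

\begin{alg}[Angle-reweighted Gibbs sampler]\leavevmode
\begin{enumerate}
\item \textbf{Input:} a constraint function $g$ with regular level set $\M=\{g=0\}$, the potential $V$, the dimension $d$, an exponent $a$ (by default $a_*$), and a point $x_0\in\M$.
\item For $i=0,1,2,\dots$
\begin{enumerate}
\item Draw a uniform $\ell$-dimensional subspace $T\subset T_{x_i}\M$, and draw $B$ from \eqref{eq:wishart}.
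\item Let $S$ be the search-subspace through $x_i$ tangent to $T$ and to $e_1+b_1,\dots,e_k+b_k$.
\item On the component of $S\cap\M$ through $x_i$, draw $x_{i+1}$ from the density proportional to $e^{-V}(\Jac(g|_S)/\Jac g)^a$. Alternatively, run the Langevin diffusion for this density from $x_i$ for a time $t$.
\end{enumerate}
\item \textbf{Output:} a $\nu$-reversible chain $(x_i)$ with relaxation time at most $\Theta_a$, or at most $\Theta_a+N/(\ell\lambda t)$ for the alternative step.
\end{enumerate}
\end{alg}

Our bounds count search-subspaces and diffusion time. They do not include the arithmetic cost of step (c).

\subsection{Curved search-subspaces}\label{sec:curved}

Theorem 2 of \cite{ME} also allows $S$ to be a curved manifold moved by Haar measure on the isometry group. Suppose that $S$ is smooth and closed, with $|\mathrm{II}_S(v,v)|\le\sigma|v|^2$, and include reflections in the group. Then Theorem \ref{th:main} holds for $a=0$, with $\Theta_0$ replaced by $\Theta_0+Nd\sigma^2/(\ell\lambda)$.

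Indeed, Lemma \ref{lem:kin} remains true if $\Eiso$ places a uniform point of $S$ at $x$ and applies a uniform orthogonal transformation \cite{Howard}. Parts I and IV of the proof are unchanged. The vector $y'=Qy-\sum_\alpha\langle b_\alpha,y\rangle e_\alpha$ is normal to $S$. Pairing it with the acceleration in Part II shows that \eqref{eq:lap} gains the term $\langle\zeta,y'\rangle$, where $\zeta$ is the trace of $\mathrm{II}_S$ over $T$. Given $x$ and $T_xS$, the vector $\zeta$ is isotropic in the $m$-dimensional normal space of $S$, and $|\zeta|\le\ell\sigma$. The new term thus has mean zero and is uncorrelated with the others. By \eqref{eq:bmoments}, its second moment given $X=x$ is at most
\[
\frac{\ell^2\sigma^2}m\,\E|y'|^2=\frac{\ell^2\sigma^2}{m}\Big(1+\frac k\ell\Big)\frac mN|y|^2=c^2\,\frac{Nd\sigma^2}\ell\,|y|^2 ,
\]
and \eqref{eq:bochner} completes the argument.

\subsection{Convex and minimal hypersurfaces}

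\begin{cor}
Let $k=1$ and let $\nu$ be uniform.
\begin{enumerate}
\item[(i)] If $\M\subset\R^n$ is convex, with diameter $D$ and principal curvatures at most $\Lambda$, then
\[
\tau(J^{a_*})\le3+\tfrac32\,\Lambda^2D^2N^{3/2}/\sqrt\ell .
\]
\item[(ii)] If $\M\subset\mathbb S^n$ is minimal and $\hat w=1$, then for every $\phi\in L^2(\nu)$,
\[
\Var(\phi_\Sigma)\le\Big(\frac2\ell+\frac{8\kappa^2}{\ell^2}\Big)\Var_\nu(\phi).
\]
\end{enumerate}
\end{cor}

\begin{proof}
(i) Here $K=G=0$ and $h,\kappa\le\Lambda$. A plane section of $\M$ has length at most $\pi D$, so the intrinsic diameter $D'$ is at most $\pi D/2$. The Zhong--Yang inequality for closed manifolds of nonnegative Ricci curvature \cite{ZY} gives $\lambda\ge\pi^2/D'^2\ge4/D^2$. Apply \eqref{eq:astar} and $(1+\sqrt2)^2<6$.

(ii) Here $h=G=0$, and the Gauss equation allows $K=\kappa^2$. A closed embedded minimal hypersurface of $\mathbb S^{N+1}$ has $\lambda\ge N/2$ \cite{CW}. Hence
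\[
1-\frac1{\Theta_0}\le\Theta_0-1\le\frac2\ell+\frac{4\kappa^2}{\ell N}+\frac{4\kappa^2}{\ell^2}.\qedhere
\]
\end{proof}

In case (ii), one intersection estimates the integral of any function to an accuracy that depends on $\ell$ and $\kappa$ but not on $n$.

\section{An exactly topological reweighting via the Poisson equation}\label{sec:euler}

Let $\ell$ be even, and let $\Pf(x,S)$ be the Chern--Gauss--Bonnet integrand of $S\cap\M$, normalized so that $\int_\Sigma\Pf\dd\Vol_\ell=\chi(\Sigma)$. If we use $|\Pf|$ as a pre-weight, the denominator in \eqref{eq:weight} usually varies with $x$, and the total weight of a component is no longer a topological invariant. Mangoubi and Edelman speculated that an elliptic equation on $\M$ might lead to a better weight \cite[Section 4.6]{ME}. Equation \eqref{eq:mean} gives such a weight if we allow negative values. The correction is a control variate, in the spirit of the zero-variance principle of Assaraf and Caffarel \cite{AC}.

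\begin{thm}\label{th:euler}
Let $\ell$ be even, and suppose that $\bar\chi=\int\chi(S\cap\M)\dd\mu(S)$ is nonzero. There is a smooth function $u$ on $\M$ such that the signed weight $w=\Pf/\bar\chi+\Delta_\Sigma u$ satisfies
\[
\int\!\!\int_{S\cap\M}\phi\,w\dd\Vol_\ell\dd\mu=\int_\M\phi\dd\nu
\qquad\text{and}\qquad
\int_\Sigma w\dd\Vol_\ell=\frac{\chi(\Sigma)}{\bar\chi}
\]
for every bounded Borel $\phi$ and every component $\Sigma$ of a transversal intersection. In particular, every smooth closed convex hypersurface of $\R^n$ has an unbiased signed weight with the same total on all nonempty transversal intersections.
\end{thm}

\begin{proof}
By \eqref{eq:accel} and the Gauss equation, for fixed $T$ the function $\Pf$ is a polynomial in the $A_\alpha$ and in $B$. Its degree in $B$ is at most $\ell$, and its coefficients are bounded uniformly in $T$. By Part I of the proof of Theorem \ref{th:main}, when $a=0$ the matrix $B$ has finite moments of every order below $\ell+2$. Hence $\rho(x)=\Eiso[J\Pf]$ converges absolutely and is a polynomial in the $A_\alpha(x)$. In particular $\rho$ is smooth, and $\int_\M\rho\dd\Vol=\bar\chi$ by Lemma \ref{lem:kin}.

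Let $\bar J=\Eiso[J]$, which is a positive constant. The right side of the equation
\[
c\bar J\,\Delta u=e^{-V}-\rho/\bar\chi
\]
has integral zero, so the equation has a smooth solution $u$. Equation \eqref{eq:mean}, with $a=0$ and a constant potential, says that $\Eiso[J\Delta_\Sigma u]=c\bar J\Delta u(x)$. Thus $\Eiso[wJ]=e^{-V(x)}$, and Lemma \ref{lem:kin} gives the first identity. The second holds because $\int_\Sigma\Delta_\Sigma u\dd\Vol_\ell=0$. For a convex hypersurface every nonempty transversal intersection is a topological $\ell$-sphere, so $\chi(\Sigma)=2$ and $\bar\chi>0$.
\end{proof}

Since these weights may change sign, they are suited to integration and cannot in general be used as sampling probabilities.

\part{Lower bounds}\label{part:lower}

In this part $\M$ is a convex hypersurface of $\R^n$ and $\nu$ is uniform. Thus $N=n-1$ and $\ell=d-1$.

\section{Curvature weights vs.\ constant weights vs.\ angle weights}

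\begin{thm}\label{th:compare}
Suppose that all principal curvatures of $\M$ lie in $[1,\Lambda]$. Then
\[
\frac{n+1}{\Lambda^2(d+1)}\le\tau(1)\le4\Lambda^2\,\frac{n-1}{d-1},
\qquad
\tau(J^{a_*})\le9\Lambda^2\sqrt{\frac{n-1}{d-1}} .
\]
If $d-1$ is even, the Chern--Gauss--Bonnet pre-weight satisfies
\[
\tau(|\Pf|)\ge\frac{n-d+2}{2\Lambda^2}.
\]
\end{thm}

\begin{proof}
We have $K=G=0$ and $h,\kappa\le\Lambda$. Since $\mathrm{Ric}\ge N-1$, Lichnerowicz's inequality \cite{BGL} gives $\lambda\ge N$. By Theorem \ref{th:main}, $\tau(1)\le3+4\Lambda^2m/\ell$ and $\tau(J^{a_*})\le3+6\Lambda^2\sqrt{N/\ell}$. These imply the upper bounds.

For the lower bounds we show that every pre-weight satisfies
\begin{equation}\label{eq:lowerJ}
\tau(\hat w)\ge\frac1{\Lambda^2\,\E J^2}.
\end{equation}
The curvatures are at least $1$, so by Blaschke's rolling theorem \cite[Section 3.2]{Schneider} the hypersurface lies in a unit ball tangent to it at $X$. The subspace $S$ meets this ball in a ball of radius $J(X,S)$, and that ball contains $\Sigma$. The conditional variance of the vector $X$ given $(S,\Sigma)$ is therefore at most $J(X,S)^2$. Summing over the coordinate functions, $\sum_i\mathcal E(x_i)\le\E J^2$. On the other hand, if $\bar x$ is the mean of $\nu$, then
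\[
N=\sum_i\|\nabla x_i\|^2=-\int\langle x-\bar x,\Delta x\rangle\dd\nu\le N\Lambda\Big(\sum_i\Var_\nu(x_i)\Big)^{1/2}.
\]
This proves \eqref{eq:lowerJ}.

Under the isotropic law, $J^2$ has the distribution $\mathrm{Beta}(d/2,m/2)$. Under the pre-weight $J^a$, for any $a>-d-1$, the first parameter becomes $(d+1+a)/2$. Hence
\begin{equation}\label{eq:EJ}
\E J^2=\frac{d+1+a}{n+1+a}.
\end{equation}
Taking $a=0$ gives the lower bound for $\tau(1)$. By \eqref{eq:accel}, the second fundamental form of $\Sigma$ in $S$ is $J^{-1}$ times the restriction to $T$ of that of $\M$. Thus $|\Pf|$ equals $J^{-\ell}$ times a positive function of $(x,T)$. Since $T$ and $J$ are independent under the isotropic law, \eqref{eq:EJ} applies with $a=-\ell$ and gives $\E J^2=2/(n-d+2)$.
\end{proof}

\begin{rem}
On the unit sphere, Theorem \ref{th:main}, \eqref{eq:lowerJ} and \eqref{eq:EJ} give
\[
1+\frac m{\ell+a+2}\le\tau(J^a)\le1+\frac{2m}{\ell N}+\frac m{\ell+a}.
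\]
The bound $\Theta_a$ is therefore exact there up to a factor $1+O(1/\ell)$, uniformly in $n$ and $a$.
\end{rem}

\section{A hypersurface on which the square root cannot be improved}

\begin{thm}\label{th:lower}
There is an absolute constant $c_0>0$ with the following property. For all $2\le d<n$ there is a smooth convex hypersurface in $\R^n$, with principal curvatures in $[1,4]$, on which every pre-weight of the form $\hat w=\psi(x,J)$ satisfies
\[
\tau(\hat w)\ge c_0\,\frac{\sqrt{n/d}}{\log^{3/2}n}.
\]
\end{thm}

We take a sphere with small ripples, built from the potential in \cite{Chewi}. The coordinates of a typical point are slightly correlated with the ripples. The search-subspace has too few free parameters to restore this correlation after a long move.

\begin{proof}
Since $\tau\ge1$, we may assume that $d\log^3n\le\delta n$ for a small absolute constant $\delta$. Then $n$ is large and
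\[
\eta=12\,(d\log n/n)^{1/4}
\]
is small. Define
\[
\Psi(x)=\frac1n\sum_{i=1}^n\cos(x_i/\eta),\qquad F(x)=\frac{|x|^2}2-\frac{n\eta^2}2\Psi(x).
\]
We have $|\nabla F(x)-x|\le\eta\sqrt n/2$ and $\frac12I\le\nabla^2F\le\frac32I$. On a level set $\{F=s\}$ with $n/3\le s\le n$, both $|x|$ and $|\nabla F|$ equal $\sqrt{2s}\,(1+O(\eta))$. In particular, both lie in $[\sqrt n/2,2\sqrt n]$. The principal curvatures are the eigenvalues of $\nabla^2F/|\nabla F|$ on the tangent space, so a dilate of the level set has curvatures in $[1,4]$. Dilation changes neither the class of pre-weights nor their relaxation times, so we work with the level set itself.

\medskip\noindent\textbf{Part I: Choosing the level.}
Let $Y\in\R^n$ have density proportional to $e^{-F}$; its coordinates are independent. A standard normal variable $\xi$ satisfies $\E\cos(\xi/\eta)=e^{-1/(2\eta^2)}$ and $\E\cos^2(\xi/\eta)=\frac12(1+e^{-2/\eta^2})$. Expanding the factor $\exp(\frac12\eta^2\cos(\xi/\eta))$ therefore gives
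\[
\E\Psi(Y)=\eta^2/4+O(\eta^4)\ge\eta^2/5 .
\]
By Hoeffding's inequality, $\Psi(Y)<\eta^2/10$ with probability at most $e^{-n\eta^4/200}\le1/n$. The variable $F(Y)$ has mean $n(\frac12+O(\eta^2))$ and variance $O(n)$, so it lies in $[n/3,n]$ with probability at least $\frac12$. By the coarea formula, the law of $Y$ given $F(Y)=s$ has density proportional to $1/|\nabla F|$ on the level set. For $s\in[n/3,n]$ this is within a factor $2$ of the uniform density. We can thus fix $s\in[n/3,n]$ such that the uniform law $\nu$ on $\M=\{F=s\}$ satisfies
\begin{equation}\label{eq:typical}
\nu\{\Psi<\eta^2/10\}\le4/n .
\end{equation}

\medskip\noindent\textbf{Part II: The form of one step.}
Let $X\sim\nu$, and let $X'$ be the next point of the Gibbs sampler. Given $X=x$, the law of $S-x$ is invariant under the rotations that fix the unit normal $e$. Its projection onto $e^\perp$ is therefore a uniform $d$-dimensional subspace of $e^\perp$. The projected column space of an $n\times d$ standard Gaussian matrix has the same law. On an enlarged probability space there is thus such a matrix $\Gamma$, independent of $X$, with
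\[
X'=X+t\nabla F(X)+\Gamma z\qquad\text{for some }t\in\R,\ z\in\R^d .
\]
The singular values of a $p\times d$ standard Gaussian matrix lie within $\sqrt d+r$ of $\sqrt p$, except with probability $2e^{-r^2/2}$ \cite{DS}. So, except with probability $1/n$, we have $\|\Gamma\|_{\mathrm{op}}\le2\sqrt n$, and the projection of $\Gamma$ onto $e^\perp$ has least singular value at least $\sqrt n/2$. As $|X'-X|\le4\sqrt n$, on this event $|z|\le8$ and $|t|\le40$.

\medskip\noindent\textbf{Part III: Large values of $z$ lead to atypical points.}
Fix $x\in\M$. Put $z_0=\eta\sqrt{2\log n}$ and
\[
\mathcal D=\{(t,z):|t|\le40,\ z_0\le|z|\le8\}.
\]
For a fixed $(t,z)\in\mathcal D$, the quantity $\Psi(x+t\nabla F(x)+\Gamma z)$ is an average of $n$ independent variables in $[-1,1]$. Each has mean at most $e^{-|z|^2/(2\eta^2)}\le1/n\le\eta^2/40$. By Hoeffding's inequality, the average exceeds $\eta^2/20$ with probability at most $e^{-n\eta^4/3200}\le n^{-6d}$.

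The set $\mathcal D$ contains a $1/n$-net with at most $n^{4d}$ points. Except with probability $1/n$, the average is at most $\eta^2/20$ on the whole net. The function $\Psi$ is $(\eta\sqrt n)^{-1}$-Lipschitz. When $\|\Gamma\|_{\mathrm{op}}\le2\sqrt n$, passing to the nearest point of the net therefore changes the average by at most $4/(\eta n)<\eta^2/20$. On these events $\Psi(x+t\nabla F(x)+\Gamma z)<\eta^2/10$ throughout $\mathcal D$.

Since $X'\sim\nu$, this together with \eqref{eq:typical} and Part II shows that the actual step has $|t|\le40$, $|z|<z_0$ and $\|\Gamma\|_{\mathrm{op}}\le2\sqrt n$, with probability at least $1-6/n$.

\medskip\noindent\textbf{Part IV: Slowly varying test functions.}
On that event, the distance from $X'$ to the line $\R X$ is at most
\[
|t|\,|\nabla F(X)-X|+|\Gamma z|\le(20\eta+2z_0)\sqrt n .
\]
Let $\omega$ be the angle between $X$ and $X'$. Since $|X'|\ge\sqrt n/2$ and $6/n\le\eta^2$, we get $\E\sin^2\omega\le C\eta^2\log n$ for an absolute constant $C$.

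Consider the functions $\phi_{ij}(x)=x_ix_j/|x|^2$. The hypersurface is invariant under permutations and sign changes of the coordinates, so $\int\phi_{ij}\dd\nu=\delta_{ij}/n$. Consequently
\[
\sum_{i,j}\Var_\nu(\phi_{ij})=1-\frac1n,\qquad
\sum_{i,j}\mathcal E(\phi_{ij})=\frac12\,\E\sum_{i,j}\big(\phi_{ij}(X)-\phi_{ij}(X')\big)^2=\E\sin^2\omega .
\]
It follows that $\tau(\hat w)\ge(1-1/n)/(C\eta^2\log n)$, which is the stated bound.
\end{proof}

Theorems \ref{th:compare} and \ref{th:lower} determine, up to a logarithmic factor, the best worst-case relaxation time of angle weights on convex hypersurfaces with curvatures in $[1,4]$. We do not know whether a pre-weight that also uses the second fundamental form can do better.

\end{document}
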